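# Keystone nodes and time-dependent zero-sum games – When network topology prevents extinction in the antisymmetric Lotka-Volterra equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a coexistence network, all states of the antisymmetric Lotka-Volterra equation (ALVE) survive for every choice of constant interaction strengths. We ask whether this remains true when the strengths vary arbitrarily in time between two positive bounds, and answer the question for all connected networks. Extinction is impossible if and only if the network is a coexistence network with a *keystone*, a node that lies on every directed cycle. In that case, the time average of every concentration eventually exceeds a constant that depends only on the network and the bounds. On every other connected network, and from every positive initial condition, a suitably designed variation drives some concentration to zero. The smallest coexistence networks that fail have seven nodes. In contrast, if the strengths follow an irreducible finite Markov chain, then on every connected coexistence network the time averages converge to the positive equilibrium of the mean game, almost surely and for almost every initial condition.

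## 1. Introduction

*Topologically robust coexistence.* The ALVE is the replicator equation of a symmetric zero-sum game [2–4]. Which of its states survive usually depends on the interaction strengths. Geiger, Knebel, and Frey [1] introduced *coexistence networks*, on which all states survive whatever these strengths are. They characterized the Hamiltonian coexistence networks and constructed several infinite families.

*Does topology protect against changes in time?* The strengths in Ref. [1] are arbitrary, but they are fixed before the evolution starts. In a population they change with the environment and with the abundances themselves. The conserved quantity that guarantees coexistence is then lost, because it depends on the strengths. Can a state go extinct although, at every instant, the interactions are those of a coexistence network? If so, which topologies exclude this?

*This work: the keystone condition.* We allow any time dependence between two positive bounds. We show that a connected coexistence network excludes extinction exactly when all of its directed cycles share a node (Theorem 1). Otherwise there are two disjoint cycles, which can be made to oscillate so that neighboring states are never abundant together. This switches off links whose weights remain positive. The two families analyzed in detail in Ref. [1] both fail the condition from seven nodes on.

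The variations that cause extinction are tailored to the trajectory. For almost every initial condition, an irreducible finite Markov environment almost surely causes no extinction on any connected coexistence network (Theorem 2).

*Related work.* For constant strengths, the networks of four strategies that admit coexistence were recently classified [5]. Bounded time-dependent rates are a standard setting for chemical reaction networks, where sufficient conditions for persistence are known [6, 7]. These conditions keep trajectories away from the boundary, which cannot be guaranteed for the ALVE (Section 2.2).

Random switching can reverse the outcome of two-species competition [8], and persistence under switching has been studied for food chains [9] and in general [10]. Switching and seasonal rates have also been studied for three cyclically competing species [11, 12]. We are not aware of an earlier treatment of coexistence networks with time-dependent strengths.

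*Organization of this manuscript.* Section 2 defines the model and Section 3 states the results. Section 4 discusses specific networks, Section 5 gives applications, and Section 6 concludes. The theorems are proved in Sections S1–S5 of the Supplementary Material below.

## 2. The ALVE with time-dependent weights

### 2.1 Networks and protocols

*Networks.* A network $\mathcal N$ is a directed graph on a set $V$ of $S$ nodes, without loops and with at most one link between any two nodes. Mass flows along a link $i\to j$. We call $i$ a *prey* of $j$, and $j$ a *predator* of $i$. Paths, walks, and cycles are always directed, whereas "connected" refers to the underlying undirected graph.

*Dynamics.* Given positive link weights $w_{ij}(t)$, the ALVE reads

$$
\dot x_j=x_j\Big(\sum_{i\to j}w_{ij}(t)\,x_i-\sum_{j\to k}w_{jk}(t)\,x_k\Big)=x_j\,\big(A(t)\mathbf x\big)_j , \tag{1}
$$

where $A(t)$ is antisymmetric. Initial conditions are strictly positive and have total mass $1$, and both properties are preserved.

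A *protocol with bound $K$* is a measurable choice of weights with $1/K\le w_{ij}(t)\le K$ for all links and all times. A state $i$ is *depleted* if $x_i(t)\to0$. We write $\langle\mathbf x\rangle_t=\frac1t\int_0^t\mathbf x\,dt'$.

### 2.2 Coexistence networks and protected networks

*Constant weights.* The following alternative is known for constant $A$ and any initial condition [2–4]. If $A$ has a strictly positive kernel vector, all concentrations stay bounded away from zero. Otherwise some state is depleted. A *coexistence network* is one for which the first case holds for all positive weights [1].

*Time-dependent weights.* We call a network *protected* if no state is depleted under any protocol, from any initial condition.

One cannot ask instead that concentrations stay bounded away from zero. On any strongly connected network with $S\ge3$, a protocol can move almost all mass along a closed walk through all nodes, so that $\liminf x_i=0$ for every $i$ (Section S4.3). The question is whether a state can be prevented from recovering.

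## 3. Protected networks

### 3.1 The keystone condition

A *keystone* is a node that lies on every cycle of the network.

**Theorem 1.** *Let $\mathcal N$ be a connected network.*

*(a) Suppose that $\mathcal N$ is a coexistence network with a keystone. For every $K$ there is $c=c(\mathcal N,K)>0$ such that, under every protocol with bound $K$,*

$$
\langle x_i\rangle_t\ge c\qquad\text{for all } i \text{ and all } t\ge\frac{1-\log\min_jx_j(0)}{c}. \tag{2}
$$

*(b) Otherwise, for every initial condition there is a protocol under which some state is depleted.*

*In particular, $\mathcal N$ is protected if and only if it is a coexistence network with a keystone.*

In (b), the protocol and its bound may depend on the network and on the initial condition.

*Illustration of the condition.* A node is a keystone exactly when its deletion leaves no cycle, so the additional condition is easy to check. Note that no intermediate class of networks exists. If a topology merely excludes $x_i\to0$, it already guarantees each state a fixed share of the time-averaged mass.

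### 3.2 Random environments

Let $\sigma(t)$ be an irreducible continuous-time Markov chain on a finite set, with constant rates and stationary distribution $\pi$. Each value of $\sigma$ specifies positive weights on $\mathcal N$, and hence a matrix $A_\sigma$. We put $A(t)=A_{\sigma(t)}$ and $\bar A=\sum_\sigma\pi_\sigma A_\sigma$.

**Theorem 2.** *Let $\mathcal N$ be a connected coexistence network, and let $\mathbf p$ be the normalized positive kernel vector of $\bar A$. For Lebesgue-almost every $\mathbf x(0)$ and every $\sigma(0)$, almost surely as $t\to\infty$,*

$$
\log x_i(t)=O\big(\sqrt{t\log t}\,\big)\ \text{ for all } i,\qquad 
\langle\mathbf x\rangle_t=\mathbf p+O\big(\sqrt{(\log t)/t}\,\big). \tag{3}
$$

The vector $\mathbf p$ is unique (Section S1). The theorem needs neither a keystone nor fast switching.

## 4. Specific coexistence networks

### 4.1 Networks without a keystone

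*A chain of three triangles.* Consider the network

$$
1\to2\to3\to1,\qquad 4\to5\to6\to4,\qquad 1\to4\to7\to1. \tag{4}
$$

It is a coexistence network, because the positive kernel vectors of the three triangles can be scaled to agree at nodes 1 and 4.

A protocol can drive the first two triangles toward their heteroclinic cycles, with growing residence times as in the May-Leonard model [13]. It can also arrange that states 1 and 4 are never abundant together. The link $1\to4$ then carries only a small total mass, and both triangles survive without any return flow through node 7. If the link $7\to1$ has a large weight, $x_7$ decays exponentially. This is case A in Section S4.

*Slow depletion.* Add the path $1\to8\to9\to4$ to network (4). The result is again a coexistence network, since it consists of two triangles glued to the five-cycle with one chord of Ref. [1]. State 7 can still be depleted, but now $\int_0^\infty x_i\,dt=\infty$ for every state and every protocol (Section S2). Thus depletion in Theorem 1(b) cannot always be exponential.

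*The two families of Ref. [1].* We use the labeling of Ref. [1], with $S=2n-1\ge7$. The triangulations associated with the golden ratio contain disjoint cycles on $\{S,1,2\}$ and $\{n,n+1,n+2\}$. The cycles with a complete subnetwork contain disjoint cycles on $\{1,2,3\}$ and $\{5,6,7\}$. None of these networks is protected.

### 4.2 Networks with a keystone

*Small and sparse networks.* Odd cycles are protected, and so is any union of odd cycles glued at one node. All connected coexistence networks with fewer than seven nodes are protected, by Lemmas 2 and 3 below.

*Dense networks.* Let $S$ be odd. Add to the cycle $1\to2\to\dots\to S\to1$ all links from an even node to a larger odd node. All added links ascend by an odd amount and have even tails and odd heads. They therefore satisfy the cycle and crossing conditions of Ref. [1], and the result is a coexistence network. Every cycle uses the link $S\to1$, so node 1 is a keystone. Hence there are protected networks with $\sim S^2/8$ links.

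## 5. Applications of protected networks

*State-dependent interactions.* Suppose that the weights depend on the concentrations, on their history, or on evolving traits, but stay in $[1/K,K]$. Along any trajectory they form a protocol. On a protected network, the bound (2) therefore holds for all such models with the same constant.

*Heterogeneous habitats.* Consider finitely many patches $\alpha$, each with its own protocol of bound $K$ on the same protected network. Let each state migrate between patches with constant irreducible rates. Let $x_i=\sum_\alpha x_i^\alpha$, normalized so that $\sum_ix_i=1$.

Local growth rates lie in $[-K,K]$. Comparison with pure migration over one unit of time gives $x_i^\alpha(t)\ge\delta x_i(t)$ for $t\ge1$, where $\delta>0$ depends only on $K$ and the migration rates. For $t\geq 1$, the totals obey Eq. (1) with the weights

$$
\frac{\sum_\alpha w_{ij}^\alpha\,x_i^\alpha x_j^\alpha}{x_ix_j}\in[\delta/K,\,K].
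$$

By Theorem 1(a), the long-time average of each total has a positive lower bound that is independent of the protocols and of the initial condition.

## 6. Summary and conclusion

*Summary.* Robustness against all constant weights is strictly weaker than robustness against all time-dependent weights. For connected networks, the difference is exactly the existence of a keystone. Without one, extinction can be arranged by timing. For almost every initial condition, a finite Markov environment almost surely does not produce such timing.

*Outlook.* Our depleting protocols are aperiodic, and their bound $K$ may be large. We have not determined whether periodic or arbitrarily weak modulations suffice.

---

# Supplementary Material

Section S1 collects auxiliary facts about constant weights. Section S2 proves Theorem 1(a), Sections S3 and S4 prove Theorem 1(b), and Section S5 proves Theorem 2.

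## S1. Auxiliary facts about constant weights

*Notation.* A nonempty set of nodes is *strong* if it induces a strongly connected network. Single nodes are strong. A nonempty set is *cyclic* if each link inside it lies on a cycle inside it. Equivalently, its connected components are strong.

We use the following *flow property*. On a strong set, every vector with zero sum is the net inflow of some strictly positive flow on the links. To see this, realize the vector by a signed flow on a spanning tree and add a large multiple of the sum of all cycles.

**Lemma 1.** *A connected coexistence network has no cyclic set $I\ne V$ such that every node outside $I$ with a prey in $I$ also has a predator in $I$.*

*Proof.* Suppose that $I$ is such a set. Choose the weights inside $I$ to be a positive flow with zero net inflow. Give weight $S$ to the links entering $I$, and weight $1$ to all remaining links. The indicator vector $\mathbf y$ of $I$ satisfies $A\mathbf y\le0$. The inequality is strict at every outside neighbor of $I$, and such a neighbor exists. A positive kernel vector $\mathbf p$ would give $0>\mathbf p\cdot A\mathbf y=-\mathbf y\cdot A\mathbf p=0$. ∎

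*Implications.* A connected coexistence network is strongly connected, as also shown in Ref. [1]. Otherwise Lemma 1 would be violated by a strong component that no link leaves.

On any network, the support $I$ of a nonzero kernel vector $\mathbf y\ge0$ is cyclic, because $w_{ij}y_iy_j$ is a positive circulation on it. Moreover, a node outside $I$ has a prey in $I$ if and only if it has a predator in $I$.

It follows that the kernel of a connected coexistence network is one-dimensional. A larger kernel would contain a nonzero vector $\mathbf y\ge0$ with a zero entry, contrary to Lemma 1.

The next proof uses ear decompositions, a standard tool of matching theory [14]. An *ear* of a strong set $H$ is a path or cycle $h\to v_1\to\dots\to v_k\to h'$ with $h,h'\in H$ and $k\ge1$ interior nodes outside $H$.

**Lemma 2.** *In a connected coexistence network, every strong set has odd size, and its complement has a perfect matching.*

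*Proof.* Call a network *leaky* if, for some positive weights and some real vector $\mathbf y$, all entries of $A\mathbf y$ are negative. As in Lemma 1, a leaky network is not a coexistence network. We make two observations.

(i) *If a network contains a leaky subnetwork and the remaining nodes have a perfect matching, then it is leaky.* Each matching link contributes an invertible $2\times2$ block, and all other links can be given small weights.

(ii) *A strong set $H$ together with an ear with odd $k$ is leaky.* Put $y=-1$ on $v_1,v_3,\dots,v_k$ and $y=1$ elsewhere. Give weight $2$ to the ear links leaving $v_1,v_3,\dots,v_k$, and weight $1$ to the other ear links. Then $A\mathbf y=-1$ at every interior node. The ear contributes $+1$ at $h$ and $-2$ at $h'$. By the flow property, the weights inside $H$ can be chosen so that $A\mathbf y=-1/|H|$ throughout $H$.

Now start from any strong set $H$ and add ears until all nodes are covered. If some ear had an odd interior, applying (ii) and then (i) to the last such ear would make the network leaky. Hence all interiors are paths with an even number of nodes. So $V\setminus H$ has a perfect matching, and $|H|\equiv S \pmod 2$. Taking $H$ to be a single node shows that $S$ is odd. ∎

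**Lemma 3.** *A connected coexistence network without a keystone has two node-disjoint cycles.*

*Proof.* Let $Q_1,\dots,Q_q$ be the node sets of all cycles, and suppose that they intersect pairwise. The union of any nonempty subfamily is then strong, and so has odd size. By inclusion-exclusion,

$$
\Big|\bigcap_lQ_l\Big|=\sum_{\emptyset\ne F\subseteq\{1,\dots,q\}}(-1)^{|F|+1}\Big|\bigcup_{l\in F}Q_l\Big|\equiv2^q-1\equiv1\pmod 2 .
$$

The intersection is therefore nonempty, and any node in it is a keystone. ∎

## S2. Sufficiency of the keystone condition

*Rescaling.* Suppose that Theorem 1(a) fails for some $K$. Then there are a node $z$, trajectories $\mathbf x^n$ under protocols with bound $K$, and times $t_n\to\infty$ such that

$$
\langle x_z^n\rangle_{t_n}\to0\qquad\text{and}\qquad t_n^{-1}\log x_j^n(0)\to0\ \text{ for all } j.
$$

For $\tau\in[0,1]$ define

$$
\xi_i^n(\tau)=\frac1{t_n}\int_0^{\tau t_n}x_i^n\,dt,\qquad \eta_i^n(\tau)=-\frac1{t_n}\log x_i^n(\tau t_n).
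$$

These functions have Lipschitz constants $1$ and $K$, respectively. Along a subsequence they converge uniformly to functions $\xi_i$ and $\eta_i$.

The limits are nonnegative and vanish at $0$. Each $\xi_i$ is nondecreasing, $\sum_i\xi_i(\tau)=\tau$, and $\xi_z\equiv0$. Furthermore, $\xi_i$ is locally constant wherever $\eta_i>0$, since $x_i^n$ is exponentially small there. Integrating Eq. (1) for $\log x_j$ gives

$$
\frac1K\sum_{j\to k}\xi_k-K\sum_{i\to j}\xi_i\ \le\ \eta_j\ \le\ K\sum_{j\to k}\xi_k-\frac1K\sum_{i\to j}\xi_i . \tag{S1}
$$

*The set of early survivors.* Let $I=\{i:\xi_i(\tau)>0\text{ for all }\tau>0\}$. Choose $\tau_0>0$ such that all other $\xi_j$ vanish on $[0,\tau_0]$. Then $I\neq\emptyset$ and $z\notin I$, and $I$ has two properties.

(P1) *Every node $j$ with a prey in $I$ has a predator in $I$.* Otherwise the upper bound in (S1) gives $\eta_j(\tau_0)<0$.

(P2) *Every node $j\in I$ with a predator in $I$ has a prey in $I$.* Otherwise the lower bound gives $\eta_j>0$ on $(0,\tau_0]$. Then $\xi_j=0$ on this interval, contrary to $j\in I$.

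*Conclusion.* By (P1) and (P2), any link inside $I$ extends indefinitely forward and backward within $I$. It therefore lies on a walk in $I$ from one cycle in $I$ to another, possibly the same. Both cycles contain the keystone, so the link lies on a closed walk, and hence on a cycle, in $I$. Thus $I$ is cyclic, and (P1) contradicts Lemma 1. This proves Theorem 1(a). ∎

*The nine-node example of Section 4.1.* Suppose that $\int_0^\infty x_z\,dt<\infty$ for some $z$. Apply the rescaling to this one trajectory. The resulting set $I$ is not cyclic, by Lemma 1, so the argument above shows that it contains two disjoint cycles. These can only be $\{1,2,3\}$ and $\{4,5,6\}$. Now (P1) gives $9\in I$, and (P2) gives $8\in I$. Hence $z=7$.

The total flux through $7\to1$ is then finite. By mass balance, so are the fluxes through $1\to8$, $8\to9$, and $9\to4$. Thus $x_8$ and $x_9$ converge, and their limits are positive because $8,9\in I$. This makes the flux through $8\to9$ infinite, a contradiction.

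## S3. Structure of coexistence networks without a keystone

If $\mathcal N$ is not a coexistence network, constant weights prove Theorem 1(b). In this section and the next, $\mathcal N$ is a connected coexistence network without a keystone.

*A maximal pair.* By Lemma 3 there are disjoint strong sets $H_1,H_2$ with at least three nodes each. Choose them so that neither can be enlarged. Equivalently, every ear of one meets the other.

Let $X$ consist of the nodes outside $H_1\cup H_2$ that can be reached from $H_1$ while avoiding $H_2$. Define $Y$ with the roles exchanged. These two sets cover the remaining nodes.

By maximality, a node of $X$ cannot reach $H_1$ while avoiding $H_2$, so it reaches $H_2$ while avoiding $H_1$. The symmetric statement holds for $Y$. Hence $X\cap Y=\emptyset$, and links between the four sets have only the forms

$$
H_1\to X\to H_2\to Y\to H_1,\qquad H_1\to H_2,\qquad H_2\to H_1 .
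$$

By Lemma 2, $|X|+|Y|$ is odd. Name the sets so that $|Y|$ is odd.

The set $X$ has a perfect matching. Indeed, let $Q\subseteq X$ be the interior, possibly empty, of a shortest path from $H_1$ to $H_2$. Then $H_1\cup Q\cup H_2\cup Y$ is strong. By Lemma 2, $|Q|$ is even and $X\setminus Q$ has a perfect matching.

*Blocks and routes.* Let $\mathcal N'$ arise from $\mathcal N$ by deleting $X$ and all links from $H_1$ to $H_2$. By observation (i) in the proof of Lemma 2, $\mathcal N'$ is not leaky.

Gordan's theorem states that if $A\mathbf y<0$ has no solution, then $A^T\mathbf p=0$ has a nonzero solution $\mathbf p\ge0$. Apply it to $\mathcal N'$ with unit weights. The support of $\mathbf p$ is cyclic in $\mathcal N'$, and we call its components *blocks*. Let $Z$ be the set of nodes of $\mathcal N'$ outside the support that are adjacent to it. Each has both a prey and a predator in the support. Let $C$ be the set of remaining nodes of $\mathcal N'$.

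Form a bipartite digraph $\Gamma$ on the blocks and the nodes of $Z$, with an arc wherever there is a link between a block and a node of $Z$. A cycle of $\Gamma$ would give a strong set that is the disjoint union of an even number of odd sets. So $\Gamma$ is acyclic, by Lemma 2.

A sink of $\Gamma$ is a block that no link of $\mathcal N'$ leaves. In $\mathcal N'$, every node reaches $H_1$ and no link leaves $H_1$, so this block is $H_1$. Likewise, the only source of $\Gamma$ is $H_2$. Thus every arc of $\Gamma$ lies on a path from $H_2$ to $H_1$. We call these paths *routes*.

Denote the other blocks by $B_1,\dots,B_r$ and call them *inner blocks*. We have shown the following.

- $Y$ is the disjoint union of $B_1,\dots,B_r$, $Z$, and $C$, and $Z\neq\emptyset$.
- The only links of $\mathcal N$ between distinct blocks lead from $H_1$ to $H_2$.
- All outside neighbors of an inner block, and all outside neighbors of $C$, lie in $Z$.

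*Three cases.* If $z\in Z$ is adjacent to no inner block, then $H_2\to z\to H_1$. Such a node lies on every route. Otherwise the union of a route with $X$ would be strong both with and without $z$, contrary to Lemma 2.

Consequently, if $r\ge1$, every node of $Z$ lies on a route through an inner block. If $r=0$, then $Z$ is a single node $z$.

Suppose that $r=0$ and $C\ne\emptyset$. Then $Y=\{z\}\cup C$ is strong and has at least three nodes. All links leaving $H_2$ enter $Y$, and all links entering $Y$ come from $H_2$. So $(H_2,Y)$ is another maximal pair, and its set $X$ is empty. We may therefore assume one of three cases:

- **A:** $X=\emptyset$.
- **B:** $X\ne\emptyset$ and $Y=Z=\{z\}$.
- **C:** $X\ne\emptyset$ and $r\ge1$.

*Homes.* Each $H\in\{H_1,H_2\}$ contains a node with no neighbor outside $H$. To see this, call a node of $H$ an *entry* if it has a prey outside $H$, and an *exit* if it has a predator outside $H$.

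From any exit to any entry there is an ear of $H$, obtained from a walk through the other member of the pair. Its interior is even and all cycles are odd, by Lemma 2. So every path in $H$ from an entry to an exit has an odd number of nodes.

Take a shortest such path. If it has at least three nodes, its second node is neither an entry nor an exit. Otherwise some node $a$ is both, and we take a cycle $a\to v\to v'\to\dots\to a$ in $H$. By parity, $v$ is not an exit and $v'$ is not an entry. It is also impossible that $v$ is an entry while $v'$ is an exit. Hence $v$ or $v'$ is neither.

Fix such a node as the *home* of $H$. For each inner block, fix any of its nodes as its home.

## S4. Necessity of the keystone condition

*Structure of the proof.* We place almost all mass on pairwise nonadjacent nodes, which are said to carry *tokens*. Section S4.1 describes how tokens move, and Section S4.2 realizes these moves by bounded weights. Sections S4.3–S4.5 repeat the moves so that all nodes of $Z$ are depleted. The weights are specified by feedback rules. Read along the resulting trajectory, they define a protocol.

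### S4.1 Moves of tokens

A *move* replaces the tokens on a set $P$ by tokens on a set $J$ of unoccupied nodes. All links from $P$ to $J$ must be present, and there must be no other link among $J$ and the occupied nodes. We use *slides* ($|P|=|J|=1$), *splits* ($|P|=1$, $|J|=2$), and *merges* ($|P|=2$, $|J|=1$).

The following two sequences of moves start and end with one token at the home of each block.

*Tour.* One token slides along a closed walk through all nodes of its block. No node of this block is adjacent to another home, so these slides are allowed. The token of a one-node block never moves.

*Shipment.* Take a walk $u\to\dots\to v$ in $X$, where $u$ has a prey in $H_1$ and $v$ has a predator in $H_2$. Every node of $X$ lies on such a walk.

1. In $H_1$, take a shortest path $b\to b'\to\cdots$ from the set of prey of $u$ to the home. Slide the token of $H_1$ to $b$ and split it onto $b'$ and $u$. Slide the token on $b'$ home along this path. No node of the path after $b$ is adjacent to $u$.
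2. Slide the token on $u$, called the *parcel*, along the walk to $v$.
3. In $H_2$, take a shortest path $\cdots\to a'\to a$ from the home to the set of predators of $v$. No node before $a$ is adjacent to $v$. Slide the token of $H_2$ along this path to $a'$, merge it with the parcel onto $a$, and slide it home.

In case B, the same procedure ships a parcel from $H_2$ to $H_1$ through the single node $z$. This parcel never slides, which will allow it to be arbitrarily small.

### S4.2 Realization by bounded weights

*Rounds and constants.* The protocol consists of *rounds*. Each round has at most $m$ *steps*, where $m$ depends only on $\mathcal N$. Each round also has a *scale* $T\ge T_0$, and each of its steps lasts at most $T$. Put

$$
\mu=\frac1{r+2},\qquad \kappa=\frac{\mu}{4m},\qquad M=10m+8 .
$$

We then choose a small $\theta>0$, next a large $L$, and finally a large $T_0$. All weights equal $1$ unless stated otherwise.

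The *depth* of node $j$ is $-\log x_j$. A node outside $C$ is *dormant* if it carries no token and takes no part in the current step. We maintain the following conditions.

- (I1) Dormant nodes have depth at least $2T$.
- (I2) A dormant node that is woken by a step has depth at most $4MT$.
- (I3) Tokens have mass at least $\kappa$, except that the parcel on $z$ in case B need only have mass at least $2e^{-T}$.

*Performing a move.* Give weight $L$ to the links from $P$ to $J$, and write $x_P,x_J$ for the total masses of these sets. All other neighbors of $P\cup J$, and all neighbors of the other tokens, are dormant. Hence

$$
\frac{d}{dt}\log x_i=-Lx_J+O(e^{-T})\quad(i\in P),\qquad 
\frac{d}{dt}\log x_j=Lx_P+O(e^{-T})\quad(j\in J). \tag{S2}
$$

Over a time at most $T$, the sum $x_P+x_J$, the ratios within $P$ and within $J$, and the masses of the other tokens change only by factors $1+O(Te^{-T})$.

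Meanwhile $\log(x_J/x_P)$ starts above $-4MT$ and grows at rate at least $L\kappa/2$. Stop when $x_P=e^{-MT}$. This takes time at most $10MT/(L\kappa)$, which is below $T/2$ for large $L$. By (I3), each vacated node then has depth between $MT$ and $(M+1)T$.

*Prescribing the mass of a parcel.* Before a split, the ratio of the two concentrations in $J$ can be set to any value in $[e^{-T},e^T]$. To do so, give weight $L$ to just one of the two links and leave the other node of $J$ dormant. The logarithm of the ratio changes at rate $(L-1)x_P+O(e^{-T})$ and needs to change by at most $5MT$. For large $L$ this takes less than $T/2$.

During this adjustment both concentrations increase, but they stay below $e^{-T}$. Thus the mass of a parcel can be prescribed up to an error $O(Te^{-T})$.

*Verification of (I1) and (I2).* All links at a dormant node have weight $1$, so its depth changes at rate at most $1$. (A minor exception in case A is treated there.) Our schedules have the following property.

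(R) A node that becomes dormant at scale $T_*$ is woken within time $10mT_*$. Until then all scales are at most $4T_*$, and it is woken at a scale of at least $T_*/2$.

Its depth starts in $[MT_*,(M+1)T_*]$, and so it stays in $[8T_*,2MT_*]$. This gives (I1) and (I2). Property (R) holds in particular for any node that is used in every round, provided that consecutive scales differ by a factor of at most $2$.

Every move changes some depth by at least $T$ at a bounded rate. Hence infinitely many rounds take infinite time.

*Starting state.* We start with equal masses at the homes, concentration $\theta/T_0$ at each node of $C$, and depth $MT_0$ at all other nodes. The masses at the homes tend to $\mu$ as $T_0\to\infty$.

This state can be reached from any initial condition in unit time. By the flow property, there is a constant positive flow $f_{ij}$ that moves the state along the straight segment between the two points. The weights $f_{ij}/(x_ix_j)$ are bounded above and below on this segment.

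### S4.3 Case A

Round $n=0,1,\dots$ has scale $T=2^nT_0$. It consists of tours of all blocks, with a pause of length $T$ after each slide. Pauses count as steps. The errors $O(Te^{-T})$ in the token masses have an arbitrarily small sum if $T_0$ is large, which gives (I3).

The nodes of $Z$ are never woken and are exempt from (R). Instead, all links from $Z$ into blocks permanently have weight $L$. This changes the growth rates in the blocks by $O(Le^{-2T})$. It affects neither (S2) nor the depth bounds, because block nodes are dormant for at most $3mT_*$ here.

The depth of $z\in Z$ never falls at a rate above $1$. In each round, some predator of $z$ carries a token for a time at least $T$. Suppose that the depth of $z$ is at least $MT$ at the start of a round. Then it stays above $(M-m)T\ge2T$ and ends above $(M-m+L\kappa)T\ge2MT$. By induction, (I1) holds on $Z$ at all times.

Round $n$ ends before time $2mT$, counted from the starting state. Hence $x_z(t)\le e^{-t/m}$. ∎

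The same tours, with the whole network as a single block, prove the remark in Section 2.2.

### S4.4 Case B

Here $\mu=1/2$. Mass shipped through $X$ must return through $z$, and we return it in ever smaller parcels.

Group the rounds into *epochs* $n=0,1,\dots$. Epoch $n$ has $2n+2$ rounds, with scales $2^jT_0$ for

$$
j=2n,\ 2n-1,\ \dots,\ n,\ n+1,\ \dots,\ 2n+1 .
$$

The first round of each epoch begins with a fixed list of shipments that together visit all nodes of $X$. These parcels have equal masses with sum $\mu/2$. Every round of epoch $n$ contains tours of $H_1$ and $H_2$, and one shipment of mass $\mu/(4n+4)$ through $z$.

Consecutive scales differ by a factor of $2$, so (R) holds outside $X$. A node of $X$ is last used in epoch $n$ at scale $T_*=4^nT_0$. The scales of this epoch sum to less than $6T_*$, and the next epoch starts at scale $4T_*$. So (R) holds on $X$ as well.

The prescribed shipments balance in every epoch. The total error in the masses is

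$$
O\Big(\sum_{n\ge0}(2n+2)\,2^nT_0\,e^{-2^nT_0}\Big),
$$

which tends to $0$ as $T_0\to\infty$. This gives (I3). Throughout epoch $n$ we have $x_z\le\mu/(4n+4)+o(1)$. Hence $x_z\to0$. ∎

### S4.5 Case C

Round $n$ has scale $T=(1+\theta)^nT_0$. Put $\rho=\theta/T$. In addition to (I1)–(I3), we maintain

- (I4) All concentrations on $C$ lie in $[\rho/2,3\rho]$, and all concentrations on $Z$ are at most $\rho$.

In this subsection, the constants in $O(\cdot)$ depend only on $\mathcal N$. We need two further kinds of steps.

*Relay.* Let $i\to z\to k$, where $i$ and $k$ carry tokens and $z\in Z$ is dormant.

1. Give weight $L$ to $i\to z$ until $x_z=\rho$.
2. *Hold* $z$ at this level with a *throughput* $g\in\{3,L\}$. That is, set $w_{iz}=g/x_i$ and choose $w_{zk}$ so that $\dot x_z=0$.
3. Reset $w_{iz}=1$ and give weight $L$ to $z\to k$ until $z$ has depth $MT$.

Parts 1 and 3 take time $O(T/L)$ and displace a mass $O(\rho)$. In part 2, the other links contribute at most $2$ in absolute value to the growth rate of $z$. Hence $|w_{zk}x_k-g|\le2$, and both weights lie in $[1,(L+2)/\kappa]$.

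During the hold, mass leaves $i$ through $i\to z$ at rate $g\rho$ and reaches $k$ at rate $(g+O(1))\rho$. A relay uses $g=L$. It moves any amount compatible with (I3) from $i$ to $k$ in time $O(T/(L\theta))$.

*Transfer.* Consider a link with one end in $C$ and the other in $C\cup Z$. If one end is $z\in Z$, raise it, hold it with $g=3$ during the transfer, and lower it afterwards, as above. For the transfer itself, give the link weight $L$. This adds at most $3L\rho\le1$ in absolute value to the growth rate of $z$, as allowed for in part 2.

By (I4), the link carries a flux of at least $L\rho^2/4$. All other links at nodes of $C$ carry a flux $O(\rho^2)$. So any amount up to $2\rho$ that is compatible with (I4) moves along the link in time $O(T/(L\theta))$.

For large $L$, relays and transfers last at most $T$.

*Side effects.* Apart from the intended amounts, each step changes the token masses by $O(\rho T)=O(\theta)$. It changes $\log x_j$ for $j\in C$ by $O(\theta)$ as well, since all neighbors of $j$ have concentration at most $3\rho$. A round has at most $m$ steps, so the same estimates hold for a whole round. They use only (I1)–(I4).

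*One round.* A round has three parts.

(a) Tour all blocks.

(b) Perform a fixed list of *circuits*. A circuit is a shipment of mass $\mu/2$ through $X$, followed by relays along a route that contains an inner block. By Section S3, the list can be chosen to cover $X$, $Z$, and all inner blocks.

For consecutive elements $B\to z\to B'$ of the route, slide the tokens of $B$ and $B'$ to a prey and a predator of $z$. Relay until the token of $B$ has mass exactly $\mu$, and slide both tokens home. These positions are allowed because at least one of $B,B'$ is an inner block.

(c) For each node of $C$, fix a walk $z\to j_1\to\dots\to j_l\to z'$ through it, with $z,z'\in Z$ and all other nodes in $C$. Raise $x_{j_1}$ by $\rho$ by a transfer from $z$. Then transfer along each following link until the concentration at its tail is exactly $\rho$. To hold $z$ or $z'$, place the tokens as in one of its relays in (b), and return them home afterwards.

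Every node that is ever dormant is used in every round, so (R) holds.

*Errors do not accumulate.* Suppose that a round starts with token masses $\mu+O(\theta)$ and with concentrations $\rho(1+O(\theta))$ on $C$. Then each amount passed on in (b) is $\mu/2+O(\theta)$, and each amount passed on in (c) is $\rho(1+O(\theta))$. For small $\theta$ these amounts are positive, and (I3) and (I4) hold throughout the round.

During the round, every block other than $H_1$ is reset exactly to $\mu$ after it last receives a parcel or a relay. Every node of $C$ is likewise reset exactly to $\rho$. Their deviations at the end of the round are therefore due only to side effects, whose bound does not involve the deviations at the start. Conservation of mass then gives $\mu+O(\theta)$ for the token of $H_1$. Passing to the next round divides $\rho$ by $1+\theta$.

Thus the hypothesis holds at the start of every round, with constants that do not grow. By (I4), $x_z\le\theta/T\to0$ for every $z\in Z$. This completes the proof of Theorem 1(b). ∎

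## S5. Proof of Theorem 2

The proof combines the volume preservation of zero-sum replicator dynamics [2] with a standard $L^2$ estimate for Feynman-Kac semigroups, as in Ref. [15]. The invariant volume is infinite, but this costs only a polynomial factor. The case $S=1$ is trivial, so let $S>1$.

*Volume preservation.* In the coordinates $u_i=\log(x_i/x_S)$, $i<S$, Eq. (1) reads $\dot u_i=(A\mathbf x)_i-(A\mathbf x)_S$. This vector field is smooth and bounded. For $A=(a_{ij})$, its divergence is

$$
\sum_{i,j}(a_{ij}-a_{Sj})\,x_j(\delta_{ij}-x_i)=-(A\mathbf x)_S-\mathbf x\cdot A\mathbf x+(A\mathbf x)_S=0 .
$$

Hence the flows at fixed $\sigma$ define a unitary group on $L^2(du\otimes\pi)$. Its generator $\mathcal T$ is skew-adjoint.

*Exponential moments.* Fix $i$ and put $G(u,\sigma)=((A_\sigma-\bar A)\mathbf x)_i$. This function is bounded, and its $\pi$-mean vanishes at every $u$. Let $\mathcal Q$ be the generator of the Markov chain. For real $\lambda$, the semigroup

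$$
P_t^\lambda f(u,\sigma)=\mathbb E_{u,\sigma}\Big[e^{\lambda\int_0^tG\,dt'}f\big(u(t),\sigma(t)\big)\Big]
$$

is generated by the bounded perturbation $\mathcal T+\mathcal Q+\lambda G$.

Write a real function as $f=f_0+f_1$, where $f_0$ is its $\pi$-mean at fixed $u$. Irreducibility gives $\langle f,\mathcal Qf\rangle\le-\gamma\|f_1\|^2$ for some $\gamma>0$. Since $\langle f_0,Gf_0\rangle=0$, we also have $|\langle f,Gf\rangle|\le3\|G\|_\infty\|f\|\|f_1\|$.

Maximizing over $\|f_1\|$ gives $\langle f,(\mathcal Q+\lambda G)f\rangle\le\beta\lambda^2\|f\|^2$ for a constant $\beta>0$. Therefore $\|P_t^\lambda\|\le e^{\beta\lambda^2t}$.

Let $U$ be a ball of initial conditions. At time $t$, all trajectories from $U$ lie in a ball $U_t$ of radius $O(1+t)$. Thus

$$
\int_U\sum_\sigma\pi_\sigma\,\mathbb E_{u,\sigma}\,e^{\lambda\int_0^tG\,dt'}\,du=\langle 1_U,P_t^\lambda1_{U_t}\rangle\le \mathrm{Const}\,(1+t)^{(S-1)/2}e^{\beta\lambda^2t}.
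$$

*Almost sure bound.* Apply Markov's inequality with $\lambda=\pm R/(2\beta t)$ and $R^2=4\beta(S+1)\,t\log t$. The event $|\int_0^tG\,dt'|>R$ then has measure $O(t^{-2})$, jointly in the initial condition and the environment.

Now use the Borel-Cantelli lemma at integer times, the boundedness of $G$ between them, and countably many balls $U$. For almost every $u$ and every $\sigma$, almost surely $\int_0^tG\,dt'=O(\sqrt{t\log t})$. Consequently, for every $i$,

$$
\log x_i(t)=t\,\big(\bar A\langle\mathbf x\rangle_t\big)_i+O\big(\sqrt{t\log t}\,\big). \tag{S3}
$$

*Conclusion.* The matrix $\bar A$ belongs to positive weights on $\mathcal N$, so its kernel is spanned by $\mathbf p>0$. Multiplying (S3) by $p_i$ and summing over $i$ gives $\sum_ip_i\log x_i(t)=O(\sqrt{t\log t})$. Every summand is nonpositive, so each obeys the same bound. This is the first claim in (3).

Inserting it into (S3) gives $\bar A(\langle\mathbf x\rangle_t-\mathbf p)=O(\sqrt{(\log t)/t})$. The vector $\langle\mathbf x\rangle_t-\mathbf p$ has zero sum, and $\bar A$ is injective on such vectors. The second claim follows. ∎
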